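# Minimax distribution-free bounds on the bias in estimating quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider i.i.d. samples of size $n\ge3$ from arbitrary distributions with finite variance. We show that the least maximal bias of any estimator of the $p$th quantile equals $1/(2\sqrt{p(1-p)})$ standard deviations whenever $p_n\le p\le 1-p_n$. Here $p_n$ is determined by a Zolotarev polynomial, and $n^2p_n\to c\approx1.45$. A linear combination of order statistics attains this value if and only if $p$ lies in this range. For the other $p$, the least maximal bias is found exactly in units of the distance between the two tail means. In standard deviation units it is found up to a constant factor in the second term.

*MSC:* 62G30; 62G05; 41A50

*Keywords:* Quantile; Order statistic; L-statistic; Bias; Minimax estimator; Zolotarev polynomial

## 1. Results

Let $X_1,\dots,X_n$, $n\ge3$, be i.i.d. with a nondegenerate distribution function $F$, upper quantile function $F^{-1}$, mean $\mu$ and standard deviation $\sigma<\infty$. Fix $0<p<1$, and put $q=1-p$ and $m=n-1$. Let $F_{j:n}$ be the distribution function of the $j$th standard uniform order statistic. Using the method of Moriguti (1953), Okolewski and Rychlik (2001) proved for $p=j/n$ the sharp bounds

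$$-\frac{F_{j:n}(p)}{\sqrt{pq}}\le\frac{E_FX_{j:n}-F^{-1}(p)}{\sigma}\le\frac{1-F_{j:n}(p)}{\sqrt{pq}},\tag{1}$$

with a worse lower bound when $j=1$, or $j=2$ and $n\ge7$. Bieniek and Pańczyk (2023) treated general $p$ and selected the best single order statistic. Combinations of two adjacent order statistics were optimized in Pańczyk (2023). For nonextreme $p$, both numerators in (1) can be made equal to $1/2$ by averaging two adjacent order statistics with the weights of the median-unbiased rule of Zieliński (1988). We claim no novelty for that observation.

Here we optimize over all estimators and all $p$. An *estimator* $\hat\xi$ is any function of the sample that is integrable under every $F$ considered. An *L-statistic* is $\sum c_jX_{j:n}$ with arbitrary real weights. Besides $\sigma$, we use the scale unit

$$\Delta_p=\frac1q\int_p^1F^{-1}(u)\,du-\frac1p\int_0^pF^{-1}(u)\,du\le\frac{\sigma}{\sqrt{pq}}.\tag{2}$$

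This is the Schwarz inequality, and it is strict unless $F$ is a two-point distribution with mass $p$ at the lower point. Define

$$M(n,p)=\inf_{\hat\xi}\sup_F\frac{|E_F\hat\xi-F^{-1}(p)|}{\sigma},\qquad C(n,p)=\inf_{\hat\xi}\sup_F\frac{|E_F\hat\xi-F^{-1}(p)|}{\Delta_p}.$$

Let $\mathcal B$ be the set of real polynomials $S$ of degree at most $m$ with $|S|\le1$ on $[0,1]$. For $0<d\le2m^2$ there is exactly one $Z_d\in\mathcal B$ such that

$$Z_d(0)=1,\quad Z_d'(0)=-d,\quad Z_d(e_i)=(-1)^i\ \text{ for some }0<e_1<\dots<e_{m-1}\le1\tag{3}$$

(Lemma 2). These are Zolotarev polynomials. Put $\Phi_d(t)=(1+t)Z_d(-t)$. By Lemma 4, the equation $\Phi_d(1/(1+d))=2$ has a unique root $d_n$. We set

$$p_n=\frac1{2+d_n}.$$

**Proposition 1.** (i) *If $p_n\le p\le1-p_n$, then there is an L-statistic $L$ such that for every $F$*

$$|E_FL-F^{-1}(p)|\le\frac{\Delta_p}2\le\frac{\sigma}{2\sqrt{pq}}.\tag{4}$$

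*No estimator has a smaller constant in either unit, that is, $C(n,p)=1/2$ and $M(n,p)=1/(2\sqrt{pq})$.*

(ii) *For every other $p$ we have $C(n,p)>1/2$, and the absolute bias of each L-statistic exceeds $\sigma/(2\sqrt{pq})$ for some $F$.*

The statistic $L$ is given by (12) below. The range of (4) extends far beyond $[1/n,1-1/n]$. To describe it, let

$$\mathsf K(\varphi)=\int_0^\varphi(1-k^2\sin^2\vartheta)^{-1/2}d\vartheta,\qquad \mathsf E(\varphi)=\int_0^\varphi(1-k^2\sin^2\vartheta)^{1/2}d\vartheta,$$

and write $\mathsf K=\mathsf K(\pi/2)$, $\mathsf E=\mathsf E(\pi/2)$.

**Proposition 2.** *For $n\ge3$,*

$$\frac1{2+2(n-2)^2}<p_n<\min\Big\{\frac13,\ \sin^2\frac{\pi}{2(n-1)}\Big\}.\tag{5}$$

*Moreover, $n^2p_n\to c=k^2\mathsf K^2\sin^2\varphi$, where $(k,\varphi)\in(0,1)\times(0,\pi/2]$ is the unique solution of*

$$\sqrt2\,(\mathsf K-\mathsf E)\sin\varphi=1,\qquad 2[\mathsf K\,\mathsf E(\varphi)-\mathsf E\,\mathsf K(\varphi)]=\operatorname{arcosh}2.\tag{6}$$

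Numerically, $k^2\approx0.880$ and $c\approx1.45$.

Propositions 3 and 4 cover $p<p_n$. They also hold for $p>1-p_n$, with $p$ and $q$ interchanged.

**Proposition 3.** *Let $p<p_n$ and $r=p/q$. There is a largest $d=d^*\in(0,2m^2]$ such that $\Phi_d(r)-\Phi_d(t)\le1-t/r$ for all $t\in[0,r]$, and*

$$C(n,p)=1/\Phi_{d^*}(r).$$

*This value is attained by an L-statistic.*

**Proposition 4.** *If $p<p_n$, then*

$$\sqrt{q/p}-2(n-1)\le M(n,p)\le\sqrt{q/p}-\frac{n-1}{18}.\tag{7}$$

*If $p\le1/(10n^2)$, then $M(n,p)>1/(2\sqrt{pq})$.*

## 2. Remarks

1. By (5), $p_n<1/n$. Thus (4) applies to every $p=j/n$, $1\le j<n$, including the exceptional cases of (1). The value $1/(2\sqrt{pq})$, which Okolewski and Rychlik (2001) obtained as a limit for $n\to\infty$, is attained at each $n\ge3$. For example, take $n=3$ and $p=1/3$. Their sharp bound on the absolute bias of $X_{1:3}$ is $1.518\sigma$. Our statistic is $L=(11X_{1:3}+17X_{2:3}-4X_{3:3})/24$, with the bound $1.061\sigma$.

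2. Suppose that $\hat\xi$ always lies in $[X_{1:n},X_{n:n}]$, as does every convex combination of order statistics. If $F$ has mass $u$ at $0$ and $1-u$ at $1$, then $E_F\hat\xi\ge(1-u)^n$. Letting $u\downarrow p$ shows that its maximal bias is at least $q^n/\sqrt{pq}$ standard deviations. For $p\ge p_n$ and $np\to0$, this is asymptotically twice the bound (4). For $p=10^{-4}$, such estimators need $n\ge6932$ to satisfy (4), whereas $n=159$ suffices by (5).

3. For $s\ge1$, Jensen's inequality gives $E_F|X_1-\mu|^s\ge(pq^s+qp^s)\Delta_p^s$, with equality for the two-point distributions that are extremal in (2). Hence, for $p_n\le p\le1-p_n$, the same $L$ has the least maximal bias in each of the units $(E_F|X_1-\mu|^s)^{1/s}$. The constant is $\frac12(pq^s+qp^s)^{-1/s}$, and its optimality follows as in Lemma 1(ii).

4. The term $\sqrt{q/p}$ in (7) is the maximal bias of the sample mean. So below $p_n$ the best possible gain over the mean has exact order $n$. We have not found the exact value of $M(n,p)$ there. In particular, we do not know whether an estimator other than an L-statistic can reach $1/(2\sqrt{pq})$ for some $p$ between $1/(10n^2)$ and $p_n$.

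5. All the results concern bias only. By Remark 2, negative weights cannot be avoided for small $p$, and we make no claim about the variance.

## 3. Proofs

The reduction of bias problems to polynomial approximation through Bernoulli samples is a known device; see Paninski (2003) and Wu and Yang (2019). The alternation arguments and the differential equation (13) are classical in the theory of Zolotarev polynomials (Achieser, 1956). Erdős and Szegő (1942) used these polynomials, with a passage to elliptic integrals, in a different extremal problem.

Let $T_m$ and $U_m$ be the Chebyshev polynomials of the first and second kind. We use the inequalities of Markov and Chebyshev (Rivlin, 1990): if $S\in\mathcal B$, then $|S'(0)|\le2m^2$ and $|S(-t)|\le T_m(1+2t)$ for $t\ge0$.

Let $\mathcal P$ be the set of polynomials $P$ of degree at most $n$ with $P(0)=0$ and $P(1)=1$. The formula $P=\sum c_jF_{j:n}$ is a bijection between $\mathcal P$ and the L-statistics with $\sum c_j=1$, because $c_1+\dots+c_j$ is the $j$th coefficient of $P$ in the Bernstein basis. Denote the statistic by $L_P$, and put

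$$h=\mathbf 1_{(p,1]}-P,\qquad \tau_p(u)=\min\{u/p,\ (1-u)/q\}.$$

The distribution function of $X_{j:n}$ is $F_{j:n}\circ F$. Also, $F\le p$ to the left of $F^{-1}(p)$ and $F>p$ to the right of it. Therefore

$$E_FL_P-F^{-1}(p)=\int h(F(x))\,dx,\qquad\Delta_p=\int\tau_p(F(x))\,dx.\tag{8}$$

**Lemma 1.** (i) *Some estimator has absolute bias at most $C\Delta_p$ for all $F$ if and only if $|h|\le C\tau_p$ on $[0,1]$ for some $P\in\mathcal P$. In that case $L_P$ is such an estimator.*

(ii) *If some estimator has absolute bias at most $M\sigma$ for all $F$, then $|h(u)|\le M\sqrt{u(1-u)}$ on $[0,1]$ for some $P\in\mathcal P$. In particular, $M\ge1/(2\sqrt{pq})$.*

(iii) *If an L-statistic has absolute bias at most $\sigma/(2\sqrt{pq})$ for all $F$, then it equals $L_P$ for some $P\in\mathcal P$ with $|h|\le\tau_p/2$.*

**Proof.** Let $F$ have mass $u$ at $0$ and $1-u$ at $1$. For any estimator, $E_F\hat\xi=1-P(u)$ with a polynomial $P$ of degree at most $n$. The bias is $h(u)$, while $\Delta_p=\tau_p(u)$ and $\sigma=\sqrt{u(1-u)}$. Either bias bound forces $P\in\mathcal P$ as $u\to0,1$. Together with (8) and the unit jump of $h$ at $p$, this proves (i) and (ii).

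In (iii), shifting $F$ shows that $\sum c_j=1$. The two-point distributions give $h(p\pm)=\pm1/2$. Now let $F$ be the law of $\mathbf 1\{V>v\}+\varepsilon\mathbf 1\{V>u\}$, where $V$ is uniform on $(0,1)$ and $\varepsilon>0$. By (8) the bias is $h(v)+\varepsilon h(u)$, and

$$\sigma^2=v(1-v)+2\varepsilon(\min\{u,v\}-uv)+\varepsilon^2u(1-u).$$

Since $\min\{u,p\}-up=pq\,\tau_p(u)$, letting $v\to p\pm$ gives

$$\tfrac12\pm\varepsilon h(u)\le\tfrac12\sqrt{1+2\varepsilon\tau_p(u)+O(\varepsilon^2)}.$$

The claim follows as $\varepsilon\downarrow0$. □

From now on $h$ is compared only with continuous functions, so it does not matter which one-sided limit it takes at $p$. Replacing $P(u)$ by $1-P(1-u)$ therefore interchanges $p$ and $q$, and we may assume that $r=p/q\le1$.

Substitute

$$x=\frac{u-p}q,\qquad 1-P(u)=C(1-x)S(x),\qquad\Phi_S(t)=(1+t)S(-t).$$

For $t=-x$ we have $u/p=1-t/r$. Hence the conditions $P\in\mathcal P$ and $|h|\le C\tau_p$ are equivalent to $C\Phi_S(r)=1$ together with

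$$S\in\mathcal B,\qquad|\Phi_S(r)-\Phi_S(t)|\le1-t/r\quad(0\le t\le r).\tag{9}$$

Call $S$ *admissible* if (9) holds. The admissible polynomials form a compact set containing $S\equiv1$. By Lemma 1(i) and (9) at $t=0$,

$$1/C(n,p)=\max\{\Phi_S(r):S\text{ admissible}\}\le2,\tag{10}$$

and $C(n,p)$ is attained by an L-statistic.

We shall use the following fact several times.

(A) *If $\deg W\le l$ and $(-1)^iW(x_i)\ge0$ at points $x_0<\dots<x_l$, then $W$ is nonincreasing on $(-\infty,x_0]$.*

Indeed, each term of the Lagrange interpolation formula is a nonnegative multiple of $\prod_{j\ne i}(x_j-x)$.

**Lemma 2.** *Let $0<d\le2m^2$ and $S\in\mathcal B$.*

(i) *There is a unique $Z_d\in\mathcal B$ satisfying (3), and it depends continuously on $d$.*

(ii) *If $S(0)=1$ and $-S'(0)=d'\ge d$, then $S(-t)\ge Z_d(-t)+(d'-d)t$ for $t\ge0$.*

(iii) *If $\Phi_S(t_0)>\Phi_d(t_0)$ for some $t_0>0$, then $\Phi_S'>\Phi_d'$ on $[t_0,\infty)$.*

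**Proof.** The elements of $\mathcal B$ with value $1$ and derivative $-d$ at $0$ form a compact set containing $T_m(1-dx/m^2)$. Let $Z$ minimize the value at $-1$ over this set. Let $l$ be the number of sign changes of $Z$ along the finite set $A=\{x\in[0,1]:|Z(x)|=1\}$.

Choose $W$ of degree $l$, with all its zeros in $(0,1)$, having the sign of $Z$ on $A$. Then $W(0)>0$, and so $W(-1)>0$. For small $\varepsilon>0$ we have $|Z-\varepsilon x^2W|\le|Z|$ near $A$, and $|Z-\varepsilon x^2W|<1$ on the rest of $[0,1]$. If $l\le m-2$, this contradicts the minimality of $Z$. Hence $Z$ satisfies (3).

Let $Z_d\in\mathcal B$ be any solution of (3), and put $e_0=0$. Applying (A) to $(Z_d-S)/x$ at $e_0,\dots,e_{m-1}$ gives (ii), which implies uniqueness. Conditions (3) are preserved under limits, so continuity follows by compactness.

Finally, under the assumption of (iii), apply (A) to $S-Z_d$ at $-t_0,e_0,\dots,e_{m-1}$. It shows that $(S-Z_d)(-t)$ is positive and nondecreasing for $t\ge t_0$. Multiplying by $1+t$ gives (iii). □

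The polynomial $Z_d$ has at least $m-1$ zeros in $(0,1)$. Hence, for $S(x)=Z_d(\lambda x)$ with $\lambda>0$, the function $\Phi_S$ has the form

$$\Phi(t)=(1-\beta t)\prod_{i=1}^m(1+y_it),\qquad y_i>0,\quad\beta\in\mathbb R.\tag{11}$$

On $[0,\infty)$, such a function is log-concave up to its positive zero, if it has one, and decreasing afterwards. Put $D=2(m-1)^2$. By uniqueness, $Z_{2m^2}(x)=T_m(1-2x)$ and $Z_D(x)=T_{m-1}(1-2x)$. In the latter case $\beta=0$.

**Lemma 3.** *Let $\Phi$ have the form (11), with $\rho=\Phi'(0)>0$, and let $r>0$.*

(i) *If $\Phi(r)\ge1+\rho r$, then $\Phi(t)\ge1+\rho t$ on $[0,r]$. If $\beta\le0$, then $\Phi(r)>1+\rho r$.*

(ii) *If $\Phi(r)=1+\rho r\le2$, then $0<\beta r<0.6$ and $\Phi$ increases on $[0,r]$.*

**Proof.** (i) The coefficient of $t^j$ in $\Phi$ is $s_j-\beta s_{j-1}$, where $s_j$ are the elementary symmetric functions of the $y_i$. By Newton's inequalities, $s_j/s_{j-1}$ decreases, so no positive coefficient follows a negative one. Hence $(\Phi(t)-1-\rho t)/t^l$ is nonincreasing on $(0,\infty)$ for a suitable $l$. This proves the first claim. If $\beta\le0$, all coefficients are nonnegative and that of $t^2$ is positive, which proves the second.

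(ii) Rescale so that $r=1$ and $\rho\le1$. Then $0<\beta<1$, by (i) and because $\Phi(1)>0$. We have

$$\sum y_i=\rho+\beta,\qquad\sum\ln(1+y_i)=\ln(1+\rho)-\ln(1-\beta).$$

Since $\ln(1+y)\le y$, it follows that

$$\omega:=-\beta-\ln(1-\beta)\le\rho-\ln(1+\rho)\le1-\ln2.$$

This forces $\beta<0.6$. Next,

$$\beta^{-2}\Big(3\omega-\frac{\beta^2}{1-\beta}\Big)=\sum_{j\ge2}\Big(\frac3j-1\Big)\beta^{j-2}$$

decreases in $\beta$ and is positive at $0.6$. So $\beta^2/(1-\beta)\le3\omega$. Using $y/(1+y)\ge2\ln(1+y)-y$ for $y\ge0$, we obtain

$$\begin{aligned}\frac{\Phi'(1)}{\Phi(1)}=\sum\frac{y_i}{1+y_i}-\frac\beta{1-\beta}&\ge2\ln(1+\rho)-\rho+2\omega-\frac{\beta^2}{1-\beta}\\&\ge2\ln(1+\rho)-\rho-\omega\\&\ge3\ln(1+\rho)-2\rho.\end{aligned}$$

The last expression is positive on $(0,1]$, by concavity and $3\ln2>2$. Log-concavity now gives $\Phi'>0$ on $[0,1]$. □

**Lemma 4.** *Let $\Psi(d)=\Phi_d(1/(1+d))$ for $0<d\le2m^2$. There is $d_n\in(1,D)$ such that $\Psi(d)-2$ has the sign of $d-d_n$.*

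**Proof.** The function $\Psi$ is continuous, and $\Phi_d'(0)=1+d$. Lemma 2(ii) with $S=1-x-x^2$ gives $\Psi(1)\le15/8$. Lemma 3(i) gives $\Psi(D)>2$.

It remains to show that $\Psi(d)\ge2$ and $d'>d$ imply $\Psi(d')>2$. With $t=1/(1+d')$, Lemmas 2(ii) and 3(i) yield

$$\Psi(d')\ge\Phi_d(t)+(1+t)(d'-d)t>1+(1+d)t+(d'-d)t=2.\qquad\square$$

**Proof of Proposition 1.** Put $\delta=1/r-1=1/p-2$. Then $p\ge p_n$ means $\delta\le d_n$.

(i) By (2), (10) and Lemma 1(ii), it suffices to find an admissible $S$ with $\Phi_S(r)=2$. For $p=1/2$ take $S\equiv1$, which gives the sample mean.

For $0<\delta\le d_n$, consider $S(x)=Z_d(\delta x/d)$ with $\delta\le d\le D$. Each of these polynomials belongs to $\mathcal B$ and satisfies $\Phi_S'(0)=1/r$. At $d=\delta$ we have $\Phi_S(r)\le2$ by Lemma 4. At $d=D$ we have $\Phi_S(r)>2$ by Lemma 3(i). By continuity, $\Phi_S(r)=2$ for some $d$. For this $d$, the two parts of Lemma 3 give

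$$1+t/r\le\Phi_S(t)\le2\qquad(0\le t\le r),$$

which implies (9). Thus (4) holds for

$$L=L_P,\qquad P(u)=1-\frac{1-u}{2q}\,Z_d\Big(\frac{(1-2p)(u-p)}{pqd}\Big),\tag{12}$$

where $d\in[\delta,D]$ is chosen so that $P(0)=0$.

(ii) Suppose that $S\in\mathcal B$, $\Phi_S(r)=2$, and $\Phi_S(r)-\Phi_S(t)\le1-t/r$ on $[0,r]$. Then $\Phi_S(t)\ge1+t/r$ there, so $S(0)=1$ and $-S'(0)\ge\delta$. By Markov's inequality, $\delta\le2m^2$. Lemma 2(ii) gives $\Psi(\delta)\le\Phi_S(r)=2$, and hence $p\ge p_n$.

For $p<p_n$, the maximum in (10) is therefore less than $2$, so $C(n,p)>1/2$. The assertion about L-statistics now follows from Lemma 1(iii) and (i). □

**Proof of Proposition 2.** The bounds $1<d_n<D$ give the lower bound in (5) and $p_n<1/3$. This settles (5) for $m=2$.

For $m\ge3$ put $\alpha=\pi/(2m)$ and $p=\sin^2\alpha$, so that $r=\tan^2\alpha$ and $\delta=(1-r)/r$. Let $\lambda=\delta/(2m^2)\le2(1-r)/\pi^2$, and

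$$S(x)=\lambda T_m(1-2x)-(1-\lambda)T_m(\cos2\alpha-2x\cos^2\alpha).$$

Then $S\in\mathcal B$, $S(0)=1$, $S'(0)=-\delta$, and $S(-r)=\lambda[T_m(1+2r)+1]-1$. The quantity

$$T_m(1+2r)=\cosh\Big(\frac\pi\alpha\int_0^\alpha\frac{d\vartheta}{\cos\vartheta}\Big)$$

increases with $\alpha$, so it is at most $T_3(5/3)=365/27$. By Lemma 2(ii),

$$\Psi(\delta)\le(1+r)S(-r)<\frac{784}{27\pi^2}-1<2.$$

This proves (5).

For the limit, take $Z=Z_{d_n}$ and $r=1/(1+d_n)$. By (5), $r\to0$. By Lemma 3(ii), $Z(-t)=(1-\beta t)\prod_{i<m}(1+y_it)$ with $0<\beta r<0.6$. Thus $Z$ has $m$ simple real zeros, and its critical points interlace them. They are $e_1,\dots,e_{m-2}$ and one further point $-\gamma$, which is negative because $Z'(0)<0$. In particular, $e_{m-1}$ is not critical, so $e_{m-1}=1$.

The function $Z(-t)$ increases on $[0,\gamma]$ and then decreases to $-\infty$. It takes the values $1$ and $-1$ at points $a$ and $b$ with $\gamma<a<b$. Since $Z(-r)=2/(1+r)>1$ and $Z(-2/\beta)\le-1$, we have $r<a<b\le2/\beta$. Comparing zeros and leading coefficients gives

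$$x(1-x)(x+a)(x+b)Z'(x)^2=m^2(x+\gamma)^2(1-Z(x)^2).\tag{13}$$

Put $w(t)=m(\gamma-t)[t(1+t)|a-t|(b-t)]^{-1/2}$. Integrating (13), and also letting $x\to0$ in it, we get

$$\int_0^aw=0,\qquad\int_a^bw=-\pi,\qquad\int_0^rw=\operatorname{arcosh}\frac2{1+r},\qquad d_n=\frac{2m^2\gamma^2}{ab}.\tag{14}$$

We next show that the parameters do not degenerate. Since $r\sum_{i<m}y_i=r(d_n+\beta)<1.6$, the functions $g_n(s)=Z(-rs)$ satisfy $|g_n(s)|\le e^{3|s|}$ for complex $s$. Suppose that $\beta r\to0$ along a subsequence. Then some locally uniform limit $g$ has nonnegative Taylor coefficients, with $g(0)=g'(0)=1$ and $g(1)=2$. This gives $g(s)=1+s$, contrary to $|g(-3)|\le1$. Hence $b/r$ is bounded. Also, $(b-a)/r$ is bounded away from $0$, because the $g_n$ are equicontinuous on bounded sets.

Consequently, every subsequence has a further subsequence along which

$$b\to0,\qquad a/b\to k^2\in(0,1),\qquad r/a\to\sin^2\varphi>0,\qquad\gamma/b\to\eta.$$

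Substituting $t=a\sin^2\vartheta$ in the first relation of (14) gives $\eta=1-\mathsf E/\mathsf K$. Substituting $t=b-(b-a)\sin^2\vartheta$ in the second gives

$$2m\sqrt b\,(\mathsf E^*-\eta\mathsf K^*+o(1))=\pi,$$

where the stars refer to the modulus $\sqrt{1-k^2}$. By Legendre's relation $\mathsf E\mathsf K^*+\mathsf E^*\mathsf K-\mathsf K\mathsf K^*=\pi/2$, this means that $m\sqrt b\to\mathsf K$.

The third relation of (14) now becomes the second equation of (6). The fourth, together with $d_nr\to1$, becomes the first equation of (6). Moreover,

$$n^2p_n\sim m^2r\to k^2\mathsf K^2\sin^2\varphi.$$

It remains to prove that (6) has only one solution. Since $\mathsf K-\mathsf E$ increases with $k$, the first equation defines $\varphi=\varphi(k)$ on an interval. The standard differentiation formulas (Byrd and Friedman, 1971) give, for $J=\mathsf K\,\mathsf E(\varphi)-\mathsf E\,\mathsf K(\varphi)$ and $\Lambda=\sqrt{1-k^2\sin^2\varphi}$,

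$$\frac{\partial J}{\partial k}=\frac{k\mathsf E\sin\varphi\cos\varphi}{(1-k^2)\Lambda},\qquad\frac{\partial J}{\partial\varphi}=\frac{\mathsf K\Lambda^2-\mathsf E}\Lambda,\qquad\varphi'(k)=-\frac{k\mathsf E\tan\varphi}{(1-k^2)(\mathsf K-\mathsf E)}.$$

Hence, in the interior of that interval,

$$\frac{dJ}{dk}=\frac{k\mathsf E\sin^2\varphi\tan\varphi}{(1-k^2)\Lambda}\Big(\frac{k^2\mathsf K}{\mathsf K-\mathsf E}-1\Big).$$

This is positive because $\mathsf K-\mathsf E<k^2\mathsf K$. So the solution is unique, and the whole sequence $n^2p_n$ converges. □

**Proof of Proposition 3.** Let

$$s(d)=\max_{0\le t\le r}\frac{\Phi_d(r)-\Phi_d(t)}{r-t},$$

where the quotient means $\Phi_d'(r)$ at $t=r$. The function $s$ is continuous, and the condition defining $d^*$ is $s(d)\le1/r$. By the properties of (11), $\Phi_d'(t)\le(1+d)e^{(1+d)t}$ for $t\ge0$. Since $r<1/2$, this gives $s(0.1)<2<1/r$. Hence $d^*$ exists.

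Write $\Phi=\Phi_{d^*}$. By (10), we must show that $Z_{d^*}$ is admissible and optimal. Admissibility follows once $\Phi$ is shown to increase on $[0,r]$. If $d^*=2m^2$, this is clear, and optimality follows from Chebyshev's inequality.

Otherwise $s(d^*)=1/r$, with the maximum attained at some $t_0\in[0,r]$. If $t_0=0$, then $\Phi(r)=2$, and the proof of Proposition 1(ii) gives $p\ge p_n$. So $t_0>0$. Then $\Phi'(t_0)=1/r$, because either $t_0=r$ or $t_0$ is an interior minimum point of $\Phi(t)-t/r$.

By log-concavity, $\Phi$ increases on $[0,t_0]$, and so $\Phi(t_0)\ge1$. If $t_0<r$, the function $\Phi(t_0+t)/\Phi(t_0)$ has the form (11) and satisfies the assumption of Lemma 3(ii) at the point $r-t_0$. Hence $\Phi$ increases on $[t_0,r]$ as well.

Suppose that $S$ is admissible and that $H=\Phi_S-\Phi$ is positive at $r$. If $t_0<r$, then (9) gives $H(t_0)\ge H(r)>0$. If $t_0=r$, then (9) gives $H'(r)\le0$. Both conclusions contradict Lemma 2(iii). □

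**Proof of Proposition 4.** *Lower bounds.* Write $p=\sin^2\theta$ with $0<\theta<\pi/2$. If $m\theta\ge\pi/4$, the left-hand side of (7) is negative. So assume that $m\theta<\pi/4$.

Take $M$ and $P$ as in Lemma 1(ii), and put $Q(u)=(1-P(u))/(1-u)$. Then $Q(0)=1$, and $|Q(\sin^2\vartheta)|\le M\tan\vartheta$ for $\theta\le\vartheta<\pi/2$. The polynomial $W(u)=T_m(1-2u)-2MuU_{m-1}(1-2u)$ satisfies

$$W(\sin^2\vartheta)=\cos2m\vartheta-M\tan\vartheta\,\sin2m\vartheta.$$

Apply (A) to $(Q-W)/u$ at the points $\sin^2((2i+1)\pi/(4m))$, $0\le i<m$, all of which exceed $p$. This gives $W(p)\le Q(p)\le M\tan\theta$. Solving for $M$, we obtain

$$M(n,p)\ge\cot\theta\,\frac{\cos2m\theta}{1+\sin2m\theta}=\sqrt{q/p}\,\tan\Big(\frac\pi4-m\theta\Big).\tag{15}$$

Since $\tan(\pi/4-m\theta)\ge1-2m\theta$ and $\theta\cot\theta\le1$, the lower bound in (7) follows.

If $p\le1/(10n^2)$, then $m\theta\le(n-1)/\sqrt{10n^2-1}<0.32(1-1/n)$. As $\tan(\pi/4-0.32)>1/2$, we get

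$$\tan(\pi/4-m\theta)>\frac12+\frac{0.32}n>\frac1{2q}.$$

By (15), this proves the last assertion of the proposition.

*Upper bound.* Let $\kappa=(n^2-1)/3$. Define a polynomial $R$ of degree $m$ through the Fejér kernel,

$$R(u)=\frac{\sin^2n\vartheta}{n^2\sin^2\vartheta},\qquad u=\sin^2\vartheta.$$

We claim that

$$1-\kappa u\le R(u)\le\frac1{1+\kappa u}\qquad(0\le u\le1).\tag{16}$$

The first inequality holds because

$$1-R(u)=\frac2{n^2}\sum_{i,j=1}^n\sin^2((i-j)\vartheta)\le\frac{2u}{n^2}\sum_{i,j=1}^n(i-j)^2=\kappa u.$$

For $|\vartheta|<\pi/n$ we have $1/R(u)=1+u\sum_{j=1}^{n-1}\sin^{-2}(\vartheta+j\pi/n)$. The sum is even and convex in $\vartheta$ and equals $\kappa$ at $0$, so it is at least $\kappa$. For $\pi/n\le\vartheta\le\pi/2$ we have $u\ge4/n^2$, and so $R(u)\le1/(n^2u)\le1/(1+\kappa u)$. This proves (16).

Take $P(u)=u+\lambda(1-u)(1-R(u))$, where $\lambda\ge0$ is such that $\nu=1-\lambda\kappa p/(1+\kappa p)\ge0$. With $v=1/(1+\kappa)$, (16) gives

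$$h\le\nu q\,\tau_p,\qquad -h\le p\,\tau_p+\lambda\min\{\kappa u,1-u\}=p\,\tau_p+\lambda(1-v)\tau_v.$$

By (8) and (2),

$$-\sqrt{p/q}-\lambda\sqrt\kappa\le\frac{E_FL_P-F^{-1}(p)}\sigma\le\nu\sqrt{q/p}.$$

Choose $\lambda$ so that $\sqrt{p/q}+\lambda\sqrt\kappa=\nu\sqrt{q/p}$. Then $\lambda>0$ and $\nu>0$, and we obtain

$$M(n,p)\le\sqrt{q/p}-\frac{(q-p)\sqrt\kappa}{1+\kappa p+\sqrt{\kappa pq}}.$$

For $p<p_n$, (5) gives $q-p>1/3$ and $\kappa p\le5/4$. Since $\sqrt\kappa\ge(n-1)/\sqrt3$, the subtracted term exceeds $(n-1)/18$. □
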